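# Short Proofs for First-Order Methods with a Coordinate-Wise Relative-Error Gradient Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the main theorem of Hallak & Levy (2024), the guarantee for their rescaled conditional gradient method over sign-preserving sets. Convexity is applied at the new iterate, so the rate follows by summing one inequality. The descent lemma, the lemma on recursive sequences and the estimate of the initial gap all drop out, and the constant is halved. The same lines show that the guarantee is also attained without rescaling. A second short argument recovers, with a better constant, their theorem on the projected gradient method over a box.

## 1. Introduction

### 1.1. Problem formulation

The problem under consideration is

$$f_{\rm opt}:=\min\{f(x):x\in\mathcal C\},\tag{P}$$

where

- $\mathcal C\subseteq\mathbb R^n$ is a nonempty compact convex set of diameter $R$;
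- $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on the convex set in which the method moves. Each result specifies that set.

Every coordinate of the gradient is observed with a relative error of at most $\varepsilon\in[0,1)$. Throughout,

$$\theta:=\frac{1-\varepsilon}{1+\varepsilon}\in(0,1].$$

Hallak & Levy (2024), cited below as HL, designate their Theorem 6.6 as the main theorem. It concerns a convex $f$ that is nonpositive on a sign-preserving set $\mathcal C$. It states that $T$ iterations of the *Rescaled Erroneous Conditional Gradient (RECG)* method produce a point satisfying

$$\bar w^T\in\mathcal C,\qquad f(\bar w^T)-\theta f_{\rm opt}\le\frac{8LR^2}{\theta(T+1)}.\tag{1}$$

Their abstract highlights two further results, both over a box. The *Erroneous Conditional Gradient (ECG)* method is unaffected by the error (Theorem 4.2), and the *Erroneous Projected Gradient (EPG)* method keeps its nonconvex rate (Theorem 4.5).

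The contributions of this note are the following.

- The main theorem is proved with $4$ in place of $8$, and with the sign condition on $f$ weakened to $f(0)\le0$. The only general tools used are convexity and the Cauchy–Schwarz inequality.
- The same proof shows that the ECG satisfies (1) without the factor $1/\theta$.
- The results over the box are also proved, with a better constant for the EPG.

**Outline.** Sections 2 and 3 define the oracle and the methods. Section 4 proves the main theorem, and Section 5, which is independent of it, treats the box. Table 1 compares the proofs. Appendix A matches the statements here with those of HL.

*Table 1. The steps in the proof of the main theorem.*

| Step | HL | This note |
|---|---|---|
| Oracle error | Lemmas 2.3 and F.1 | Same idea, in one line |
| Use of smoothness | Descent lemma | The Lipschitz inequality itself |
| Passage to the rate | A recursion, solved by induction in Lemma 6.3 | A telescoping sum |
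| Initial gap | Separate estimate | Not needed |
| Return to $\mathcal C$ | Convexity | Same |

**Literature.** The conditional gradient method is due to Frank & Wolfe (1956). HL adapt its standard analysis (see Jaggi, 2013), and theirs is the only proof of (1) known to me. A sequel (Optimization Online, 2025) treats oracles that fail with some probability; I have seen only its abstract. Freund & Grigas (2016) and Hu (2026) study other models of gradient error.

The telescoping step in Section 4 is borrowed. It is the computation behind the anytime online-to-batch conversion of Cutkosky (2019, Theorem 1), who also exploits the closeness of consecutive gradients. Online-learning analyses of conditional gradient methods appear in Abernethy & Wang (2017) and in Martínez-Rubio & Pokutta (2025), whose optimistic variant has the same constant $4$. The idea of comparing an approximate linear oracle with a scaled feasible set is due to Kakade, Kalai & Ligett (2009); see also Garber (2017). The oracle inequality and the closing convexity step are HL's. All these steps are proved in full below, and the contribution lies in their combination.

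Over a box, HL already read the error as a coordinate-wise change of step size. This makes the EPG a scaled gradient projection method, a class studied for example by Bonettini & Prato (2015). Section 5 uses the same normal vector as HL and shortens the estimates.

**Notation.** The norm is Euclidean, $[n]:=\{1,\dots,n\}$, and $g^t:=\nabla f(w^t)$. The point $x^*$ is a minimizer of (P).

### 1.2. Mathematical preliminaries

A convex $f$ satisfies the gradient inequality $f(w)-f(v)\le\langle\nabla f(w),w-v\rangle$. The linear minimization oracle $\mathrm{LMO}(g)$ returns a minimizer of $\langle g,\cdot\rangle$ over $\mathcal C$.

**Definition 1.1** (sign-preserving set). The set $\mathcal C$ is *sign-preserving* if $0\in\mathcal C$ and $g_i\,\mathrm{LMO}(g)_i\le0$ for all $g\in\mathbb R^n$ and $i\in[n]$.

The rest of this subsection is needed only in Section 5. The normal cone at $w\in\mathcal C$ is

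$$\mathcal N_{\mathcal C}(w):=\{q:\langle q,x-w\rangle\le0\text{ for all }x\in\mathcal C\},$$

which HL also write as $\partial\delta_{\mathcal C}(w)$. The point $w$ is *stationary* if $-\nabla f(w)\in\mathcal N_{\mathcal C}(w)$. The Euclidean projection satisfies $v-P_{\mathcal C}(v)\in\mathcal N_{\mathcal C}(P_{\mathcal C}(v))$.

A *box* is a product of compact intervals. Each of its normal cones is a product of sets from $\{0\},\mathbb R_+,\mathbb R_-,\mathbb R$. It is therefore invariant under positive diagonal matrices.

## 2. The Erroneous Oracle

At a point with gradient $g$, a *coordinate-wise erroneous oracle (CWEO)* returns any vector $\hat g$ with $|\hat g_i-g_i|\le\varepsilon|g_i|$ for all $i$. Equivalently,

$$\hat g_i=\alpha_i g_i\quad\text{for some }\alpha_i\in[1-\varepsilon,1+\varepsilon],\qquad i\in[n].\tag{2}$$

An adversary may choose the multipliers anew at every call. The answer at $w^t$ is denoted by $\hat g^t$.

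## 3. Methods

### 3.1. The conditional gradient methods

**Algorithm 1: RECG**

> **Input:** $w^0\in\mathcal C$.
>
> **For** $t=1,\dots,T$, with $\eta^t=2/(t+1)$:
>
> 1. $s^t\leftarrow\mathrm{LMO}(\hat g^{t-1})/\theta$;
> 2. $w^t\leftarrow(1-\eta^t)w^{t-1}+\eta^ts^t$.
>
> **Output:** $\bar w^T=\theta w^T$.

The ECG is the same loop with $s^t=\mathrm{LMO}(\hat g^{t-1})$ and output $w^T$.

### 3.2. The projected gradient method

**Algorithm 2: EPG**

> **Input:** $w^0\in\mathcal C$ and $\eta>0$ with $L\eta(1+\varepsilon)<1$.
>
> **For** $t\ge0$: $w^{t+1}\leftarrow P_{\mathcal C}(w^t-\eta\hat g^t)$.

## 4. Sign-preserving sets with a CWEO

The RECG moves in $\mathcal K:=\theta^{-1}\mathcal C$. As in the proof of HL, the Lipschitz bound and the oracle are used on this set. Appendix A shows that a Lipschitz bound on $\mathcal C$ alone would not suffice.

**Theorem 4.1** (main theorem). *Let $\mathcal C$ be sign-preserving. Let $f$ be convex, with $f(0)\le0$ and with $\nabla f$ $L$-Lipschitz on $\mathcal K$. Then, for every $T\ge1$, the RECG with a CWEO satisfies*

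$$\bar w^T\in\mathcal C\qquad\text{and}\qquad f(\bar w^T)-\theta f_{\rm opt}\le\frac{4LR^2}{\theta(T+1)}.$$

*Proof.* The convex set $\mathcal K$ has diameter $D:=R/\theta$, and it contains $\mathcal C$ because $0\in\mathcal C$. It thus contains $x^*$, $w^0$, every $s^t$, and the convex combinations $w^t$. Hence $\bar w^T\in\mathcal C$, and

$$\|s^t-x^*\|\le D,\qquad t\,\|w^t-w^{t-1}\|\le2D.\tag{3}$$

Fix $t\ge1$, and write $g=g^{t-1}$, $\hat g=\hat g^{t-1}$, $p=\mathrm{LMO}(g)$ and $\hat p=\mathrm{LMO}(\hat g)$. Since $g$ and $\hat g$ have the same signs, Definition 1.1 makes all the products $g_ip_i$ and $g_i\hat p_i$ nonpositive. By (2) and the minimality of $\hat p$ and $p$,

$$(1+\varepsilon)\langle g,\hat p\rangle\le\langle\hat g,\hat p\rangle\le\langle\hat g,p\rangle\le(1-\varepsilon)\langle g,p\rangle\le(1-\varepsilon)\langle g,x^*\rangle.\tag{4}$$

Dividing by $1-\varepsilon$ gives $\langle g^{t-1},s^t-x^*\rangle\le0$.

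Put $\Delta_t:=f(w^t)-f(x^*)$ and $A_t:=t(t+1)/2$, so that the update reads $A_tw^t=A_{t-1}w^{t-1}+ts^t$. Then

$$\begin{aligned}
A_t\Delta_t-A_{t-1}\Delta_{t-1}
&=A_{t-1}\big(f(w^t)-f(w^{t-1})\big)+t\big(f(w^t)-f(x^*)\big)\\
&\le\langle g^t,\;A_tw^t-A_{t-1}w^{t-1}-tx^*\rangle\\
&=t\,\langle g^t,s^t-x^*\rangle\\
&\le t\,\langle g^t-g^{t-1},s^t-x^*\rangle\;\le\;2LD^2.
\end{aligned}\tag{5}$$

The first inequality is the gradient inequality at $w^t$. The second comes from (4). The third uses Cauchy–Schwarz, the Lipschitz bound and (3).

Since $A_0=0$, summing (5) over $t\in[T]$ gives $\Delta_T\le4LD^2/(T+1)$. Finally, by convexity and $f(0)\le0$,

$$f(\theta w^T)-\theta f_{\rm opt}\le\theta\Delta_T+(1-\theta)f(0)\le\frac{4LR^2}{\theta(T+1)}.\qquad\square$$

The computation (5) does not use the optimality of $x^*$. One may therefore shrink the comparison point instead of enlarging the output of the LMO.

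**Corollary 4.2** (rescaling is unnecessary). *Let $\mathcal C$ be sign-preserving. Let $f$ be convex, with $f(0)\le0$ and with $\nabla f$ $L$-Lipschitz on $\mathcal C$. Then, for every $T\ge1$, the ECG with a CWEO satisfies*

$$w^T\in\mathcal C\qquad\text{and}\qquad f(w^T)-\theta f_{\rm opt}\le\frac{4LR^2}{T+1}.$$

*Proof.* Now $w^t$, $s^t$ and $\theta x^*$ all lie in $\mathcal C$. Dividing (4) by $1+\varepsilon$ gives $\langle g^{t-1},s^t-\theta x^*\rangle\le0$. So (3) and (5) hold with $D=R$ and with $\theta x^*$ in place of $x^*$. Summation gives $f(w^T)-f(\theta x^*)\le4LR^2/(T+1)$, and convexity gives $f(\theta x^*)\le\theta f_{\rm opt}$. $\square$

Unlike the RECG, this method queries only feasible points and does not need to know $\varepsilon$.

## 5. The box with a CWEO

Set

$$a:=\eta(1-\varepsilon),\qquad b:=\eta(1+\varepsilon),\qquad\kappa:=\frac{a(1-Lb)}{(1+Lb)^2}>0.$$

The proof below measures both the decrease of $f$ and the stationarity residual by a single vector $u$.

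**Theorem 5.1** (EPG over the box). *Let $\mathcal C$ be a box on which $\nabla f$ is $L$-Lipschitz, and run the EPG with a CWEO.*

1. *There are vectors $q^{t+1}\in\mathcal N_{\mathcal C}(w^{t+1})$ such that, for every $T\ge1$,*
$$\min_{t\in[T]}\|q^{t+1}+\nabla f(w^{t+1})\|^2\le\frac{f(w^0)-f_{\rm opt}}{\kappa T}.$$
*For $\eta=1/(2(1+\varepsilon)L)$, the constant is $\kappa=\theta/(9L)$.*

2. *Every accumulation point of the iterates is stationary, and hence optimal if $f$ is convex.*

*Proof.* Fix $t\ge0$. By (2), $\eta\hat g^t=Hg^t$ for a diagonal matrix $H$ with entries $h_i\in[a,b]$. Define

$$u:=H^{-1}(w^t-w^{t+1}),\qquad q^{t+1}:=u-g^t.$$

The vector $Hq^{t+1}=w^t-\eta\hat g^t-w^{t+1}$ lies in $\mathcal N_{\mathcal C}(w^{t+1})$ by the projection property. By diagonal invariance, so does $q^{t+1}$. Testing it against $w^t-w^{t+1}=Hu$ gives $\langle g^t,Hu\rangle\ge\langle u,Hu\rangle$. The mean value theorem and the Lipschitz bound now yield

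$$f(w^t)-f(w^{t+1})\ge\langle g^t,Hu\rangle-L\|Hu\|^2\ge\sum_ih_i(1-Lh_i)u_i^2\ge a(1-Lb)\|u\|^2.$$

Also, $\|q^{t+1}+g^{t+1}\|=\|u+g^{t+1}-g^t\|\le(1+Lb)\|u\|$. Combining the two bounds and summing,

$$\kappa\sum_{t\ge0}\|q^{t+1}+g^{t+1}\|^2\le f(w^0)-f_{\rm opt}.$$

This proves the first claim, and shows that $\|q^t+g^t\|\to0$. For $x\in\mathcal C$ and $t\ge1$,

$$\langle g^t,x-w^t\rangle\ge\langle q^t+g^t,x-w^t\rangle\ge-R\|q^t+g^t\|.$$

Passing to the limit along a convergent subsequence proves the second claim. $\square$

Appendix A checks that $\kappa$ is at least twice the constant in HL's Theorem 4.5, so Theorem 5.1 implies that theorem.

**Remark 5.2** (ECG over the box). A point $p\in\mathcal C$ minimizes $\langle g,\cdot\rangle$ exactly when $-g\in\mathcal N_{\mathcal C}(p)$. By (2) and diagonal invariance, $g$ and $\hat g$ have the same minimizers over a box. With the same step sizes and the same choices among tied minimizers, the ECG therefore follows the error-free trajectory. This is HL's Theorem 4.2, whose original proof is comparably short.

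## 6. Conclusions

The main theorem of HL reduces to the oracle inequality (4) and the telescoping inequality (5). The same two inequalities give a better bound for the method without rescaling. Over a box, the guarantees follow from the invariance of the normal cones under diagonal scaling. HL's results for the general norm-wise oracle are separate statements and are not treated here.

## A. Correspondence with the statements of HL

Nothing in this appendix is used in the proofs above.

**The domain of the Lipschitz bound.** HL's proof of (1) applies smoothness at iterates in $\mathcal K$, and the claim is false if $L$ is valid only on $\mathcal C$. Take $\mathcal C=[-1,1]$, $\theta=1/2$, exact gradients, $w^0=0$, and

$$f(x)=-x-1+\max\{x-1,0\}^2.$$

On $\mathcal C$ this convex function is affine and nonpositive, so every $L>0$ is valid there. The RECG gives $w^1=2$ and $w^2=-2/3$. Thus $f(\bar w^2)-\theta f_{\rm opt}=1/3$, which violates (1) for small $L$.

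**The first step of the RECG.** HL prescribe $\eta^t=2/(t+1)$ and require $\eta^t\in[0,1]$. Algorithm 1 accordingly takes the steps $1,2/3,1/2,\dots$.

Their printed loop starts at $t=0$, which would literally insert a step of size $2$. That step leads to $w'=2s-w^0$ for some $s\in\mathcal K$. The point $\theta w'$ may be infeasible, so under this reading the claim fails at $T=1$.

For $T\ge2$, the proof of Theorem 4.1 covers this reading too, provided the hypotheses hold on a convex set containing $\mathcal K$ and $w'$. The remaining $T-1$ steps are Algorithm 1 started at $w'$. Every point of $\mathcal K$ is within $2D$ of $w'$, and the unit step returns to $\mathcal K$, so (3) remains true. The resulting bound is

$$\frac{4LR^2}{\theta T}\le\frac{8LR^2}{\theta(T+1)}.$$

**The acceptance test of the EPG.** HL's listing of the EPG includes a test that may reject a step. Their proof of Theorem 4.5 analyzes the iteration in which every step is taken (their equation (14)), which is Algorithm 2 above. The proof of Theorem 5.1 shows that no such step increases $f$.

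**The constant of the EPG.** HL's Theorem 4.5 has, in place of $\kappa$, the constant

$$c=\frac{\eta(1-\varepsilon)^2}{2(1+\varepsilon)}\cdot\frac{1-L\eta(1+\varepsilon)}{(1+L\eta(1-\varepsilon))^2}=\frac{a^2(1-Lb)}{2b(1+La)^2}.$$

Since $a\le b$ and $Lb<1$,

$$b(1+La)^2-a(1+Lb)^2=(b-a)(1-L^2ab)\ge0.$$

Hence

$$\frac{\kappa}{2c}=\frac{b(1+La)^2}{a(1+Lb)^2}\ge1$$

for every admissible step size, including the one in their equation (8).
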